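\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\D}{\mathcal D}
\newcommand{\Nu}{\mathcal N}
\newcommand{\Ho}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\par\smallskip\textbf{\emph{#1:}}}
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{Memoryless Funnel Control for Triangular Fractional-Order Interconnected
Systems with Unknown Control Directions and\\ Unknown Orders in $(0,2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies decentralized tracking for triangular interconnected Caputo
systems in which each equation has its own unknown order in $(0,2)$ and its own
unknown constant control direction. Each unknown right-hand side is assumed to
grow like a power of its virtual or actual input, uniformly in time, while the
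preceding states are bounded. The references are bounded and H\"older
continuous. We prove that one explicit memoryless feedback of the local states
keeps all signals bounded and keeps the tracking errors in prescribed funnels of
arbitrarily small positive final width, from every initial condition. No
approximator, adaptation law or derivative is used. The proof rests on a new
boundedness theorem for a Nussbaum function evaluated at a transformed error.
The interval $(0,2)$ is maximal: at order $2$, no memoryless feedback that is
continuously differentiable in the state achieves this objective. We also show
that the fractional Nussbaum inequality previously used for this problem does
not imply boundedness on an infinite horizon. Two examples illustrate the
assumptions.
\end{abstract}

\section{Introduction}

Networks of drives, generators and process units are usually operated by local
controllers, each of which measures only its own subsystem. Such a controller
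must tolerate couplings that it cannot observe. The task becomes harder when the
signs of the control coefficients are not known.

The standard tool for unknown signs is the oscillating gain of Nussbaum
\cite{Nussbaum}. For integer-order interconnected systems, specially constructed
Nussbaum functions allow different subsystems to have different signs
\cite{Huang,ZSW}. It is also known that several popular Nussbaum lemmas yield
bounds only on finite time intervals \cite{Chen,Ding}. Another approach is
funnel control \cite{IRS}, in which the gain grows as the error approaches a
prescribed boundary. A cascade of such laws handles unknown pure-feedback
systems \cite{BR}, and an oscillating static gain removes the need to know the
signs \cite{ZY,BIR}. These results concern integer orders.

Fractional-order models describe processes with long memory
\cite{Podlubny,Diethelm}. Adaptive backstepping has been developed for
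commensurate systems with parametric uncertainty \cite{LWZ}. For incommensurate
orders in $(0,1)$, asymptotic tracking is reported in \cite{Sheng} when the
orders, the regressors and the control direction are known. Nonparametric
uncertainty, state constraints and input nonlinearities have been treated with
fuzzy or neural approximators \cite{Yang,Zouari1,Zouari2}, whose accuracy is
guaranteed on compact sets. The work closest to ours is that of Liang, Zheng and
Ahn \cite{LZA}. They consider interconnected strict-feedback systems with one
known order $\alpha\in(0,1)$, one unknown sign common to all control
coefficients, and interactions bounded by unknown multiples of known functions
of the outputs. Their main theorem states that an adaptive fuzzy controller
keeps all signals bounded and brings the errors to a neighborhood of zero.

We are not aware of a global tracking result that allows unknown orders, unknown
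independent signs and unknown nonlinearities together, even for orders below
one. There are three obstacles. First, the Nussbaum criterion of \cite{LZA}
fails on $[0,\infty)$, as Proposition 1 shows. Second, a virtual control built
from a state of low order is in general only H\"older continuous, so it need not
have a bounded derivative of the order of the next equation. Third, an equation
of order above one has inertia. A restoring force at the boundary of a set does
not make the set invariant, and a time-varying control coefficient can add
energy at each rebound.

This paper overcomes these obstacles. Its contributions are the following.
\begin{enumerate}
\item A boundedness theorem is proved for a scalar Caputo equation of any order
in $(0,2)$ that is driven by a Nussbaum function of a transformed error
(Theorem 1). The main step shows that, for orders in $(1,2)$, the memory absorbs
a rebound from one side of the funnel before the state reaches the other side.

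\item For triangular interconnections with power-type growth in the inputs and
bounded H\"older references (Assumptions 1--3), one memoryless decentralized
controller achieves global prescribed performance with bounded signals
(Theorem 2). Compared with \cite{LZA}, the orders may be unknown, different and
larger than one, the signs are independent, no bounding function is known, and
the accuracy and settling time are chosen in advance.

\item At order $2$ the objective is unattainable by any memoryless feedback that
is continuously differentiable in the state (Proposition 2). Hence Theorem 2
holds on no larger interval of orders.
\end{enumerate}

The architecture of the controller is borrowed. The cascade is that of
\cite{BR}, static oscillating gains appear in \cite{ZY,BIR}, funnels of infinite
initial width come from \cite{IRS}, and the Nussbaum function is the one chosen
in \cite{LZA}. What is new is the proof that this combination works for all
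orders in $(0,2)$ at once.

Section II collects the tools and states the problem. Section III develops the
Nussbaum function technique. Section IV defines the controller and Section V
analyzes the closed loop. Examples and conclusions follow in Sections VI and
VII, and the longer proofs are in the appendices.

\section{Preliminaries and problem formulation}

\subsection{Preliminaries}

Write $k_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$, and let
$0<t_f\le\infty$. Caputo equations are understood in their usual integral form
\cite{Diethelm}.

\head{Definition 1} Let $0<\alpha\le2$ and let $F$ be measurable and locally
bounded on $[0,t_f)$. A function $x$ solves $\D^\alpha x=F$ if
\begin{equation}\label{volterra}
x(t)=x^0+x^1t+\int_0^tk_\alpha(t-\varsigma)F(\varsigma)\,d\varsigma,
\qquad 0\le t<t_f.
\end{equation}
The initial data $x^0,x^1$ are arbitrary, except that $x^1=0$ when $\alpha\le1$.

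We extend $x$ by the constant $x^0$ to negative times. We put
$\tilde F=F+x^1k_{2-\alpha}$ if $1<\alpha<2$, and $\tilde F=F$ if $\alpha\le1$.
Since $(k_\alpha*k_{2-\alpha})(t)=t$, in both cases
$x=x^0+k_\alpha*\tilde F$. Inequalities for $F$ and $\tilde F$ as functions of
time are meant almost everywhere.

\head{Definition 2} A function $f$ on $[0,t_f)$ belongs to $\Ho$ if it is
bounded and there are $C>0$ and $\gamma\in(0,1]$ such that
$|f(t)-f(t')|\le C|t-t'|^\gamma$ for all $t,t'\in[0,t_f)$.

It suffices to check this for $|t-t'|\le1$, and $\gamma$ may always be
decreased. The class $\Ho$ is closed under sums, products and composition with
Lipschitz functions.

The first lemma restarts the equation at a time $a$, with the memory expressed
through past values of $x$. For $\beta\in(0,1)$ and $\theta,s>0$, let
\[
P(\theta,s)=\frac{\sin\pi\beta}{\pi}\,\frac{\theta^\beta}{s^\beta(\theta+s)},
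\qquad\text{so that}\qquad\int_0^\infty P(\theta,s)\,ds=1.
\]
This is the classical overshoot density of a stable subordinator \cite{Bertoin}.

\head{Lemma 1} Let $\D^\alpha x=F$ with $\alpha\in(0,1)\cup(1,2)$, and let
$\beta=\alpha-\lfloor\alpha\rfloor$. For each $a\in[0,t_f)$ there is a constant
$A$, equal to zero if $\alpha<1$, such that for $0<\theta<t_f-a$,
\begin{equation}\label{restart}
x(a+\theta)=A\theta^\beta+\int_0^\infty P(\theta,s)x(a-s)\,ds
+\int_a^{a+\theta}k_\alpha(a+\theta-\varsigma)\tilde F(\varsigma)\,d\varsigma.
\end{equation}

Eliminating $A$ gives an estimate that contains no derivative of $x$.

\head{Lemma 2} Let $\D^\alpha x=F$ with $1<\alpha<2$, and let $\beta=\alpha-1$.
Let $0\le a<t_0<t_1<t_f$, $\theta_0=t_0-a$ and $\theta_1=t_1-a$. Suppose that
$|x|\le B$ on $(-\infty,a]$, that $x\ge0$ on $[a-h,a]$ for some $h>0$, and that
$\tilde F\le M$ on $[a,t_0]$ for some $M\ge0$. Then
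\begin{equation}\label{twopoint}
\begin{aligned}
x(t_1)\le{}&\Big(\frac{\theta_1}{\theta_0}\Big)^{\beta}x(t_0)
+\theta_1^\beta\Big[Bh^{-\alpha}(t_1-t_0)+2M\min\{\theta_0,t_1-t_0\}\Big]\\
&+\int_{t_0}^{t_1}k_\alpha(t_1-\varsigma)\tilde F(\varsigma)\,d\varsigma.
\end{aligned}
\end{equation}

\head{Lemma 3} Let $\D^\alpha x=F$ with $0<\alpha<2$. If $x$ and $F$ are bounded
on $[0,t_f)$, then $x\in\Ho$. Moreover, if $\alpha\le1$, and $|x|\le B$ and
$|F|\le M$ on $[0,t_1]$, then
\begin{equation}\label{holder}
|x(t_1)-x(t_0)|\le(B+3M)(t_1-t_0)^\alpha
\qquad\text{for }\max\{0,t_1-1\}\le t_0\le t_1.
\end{equation}

The last lemma is the standard existence and continuation result for Volterra
equations (cf.\ \cite{GLS}).

\head{Lemma 4} Let $\Omega\subset[0,\infty)\times\R^n$ be relatively open. Let
$\Phi:\Omega\to\R^n$ be Borel measurable, continuous in $x$ and bounded on
compact sets, and let $\alpha_l\in(0,2)$. For initial data with
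$(0,x^0)\in\Omega$, the system $\D^{\alpha_l}x_l=\Phi_l(t,x)$, $l=1,\dots,n$,
has a solution with graph in $\Omega$, and every solution extends to a maximal
one. If a maximal solution has $t_f<\infty$, its graph lies in no compact subset
of $\Omega$.

Lemmas 1--4 are proved in Appendix A.

\subsection{Problem formulation}

The plant consists of $N$ subsystems
\begin{equation}\label{plant}
\D^{\alpha_{i,j}}x_{i,j}=F_{i,j}(t,x,u),\qquad y_i=x_{i,1},
\qquad j=1,\dots,n_i,\quad i=1,\dots,N.
\end{equation}
The vector $x$ collects the scalar states $x_{i,j}$, also called pseudo-states,
and $u=(u_1,\dots,u_N)$ collects the inputs. We write $x_{i,n_i+1}=u_i$. Each
$F_{i,j}$ is Borel measurable and is continuous in $(x,u)$. Controller $i$ knows
only the time and the current values of $x_{i,1},\dots,x_{i,n_i}$ and of its
reference $y_{ri}$. In particular, it does not measure $\dot x_{i,j}$ when
$\alpha_{i,j}>1$.

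\head{Assumption 1} Every order $\alpha_{i,j}$ lies in $(0,2)$.

\head{Assumption 2} There are signs $\sigma_{i,j}\in\{-1,1\}$, exponents
$p_{i,j}>0$, and positive integer ranks $\ell_{i,1}<\dots<\ell_{i,n_i}$ with the
following property. Let $X_{i,j}$ be the vector of the states $x_{q,l}$, from
all subsystems, with $\ell_{q,l}\le\ell_{i,j}$. For each $R>0$ there are
$c_R,C_R>0$ such that
\begin{equation}\label{growth}
\begin{aligned}
\sigma_{i,j}\sgn(x_{i,j+1})F_{i,j}(t,x,u)&\ge c_R|x_{i,j+1}|^{p_{i,j}}-C_R,\\
|F_{i,j}(t,x,u)|&\le C_R\big(1+|x_{i,j+1}|^{p_{i,j}}\big)
\end{aligned}
\end{equation}
for all $i,j$ and all $(t,x,u)$ with $t\ge0$ and $|X_{i,j}|\le R$.

\head{Assumption 3} Every reference $y_{ri}$ belongs to $\Ho$ on $[0,\infty)$.

None of the orders, signs, exponents, ranks or constants is known to the
controller.

\head{Remark 1} The plant of \cite{LZA} has
\[
F_{i,j}=g_{i,j}(t)x_{i,j+1}+\phi_{i,j}(x_{i,1},\dots,x_{i,j})
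+f_{i,j}(y_1,\dots,y_N),
\]
with a bounded disturbance added in the last equation and with $g_{i,j}$ in a
compact interval not containing zero. For measurable coefficients and
disturbances and continuous $\phi_{i,j}$ and $f_{i,j}$, Assumption 2 holds with
$\ell_{i,j}=j$ and $p_{i,j}=1$, whatever the signs of the $g_{i,j}$ are.
Assumption 2 also admits dead zones, odd powers, state-dependent coefficients,
disturbances in every equation, and interactions through states other than the
outputs.

Performance is specified by \emph{funnel weights}. A funnel weight is a function
$\psi\in\Ho$ on $[0,\infty)$ with $\psi(0)=0$ and
$\inf_{t\ge\varepsilon}\psi(t)>0$ for every $\varepsilon>0$. Given funnel
weights $\psi_{i,1}$, the objective is to keep $x$ and $u$ bounded and to ensure
$|y_i(t)-y_{ri}(t)|<1/\psi_{i,1}(t)$ for all $t>0$. For instance, the weight
\begin{equation}\label{weight}
\psi(t)=\epsilon^{-1}\min\{t/T_s,1\}
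\end{equation}
demands an error smaller than $\epsilon$ from time $T_s$ onward.

\section{Memoryless fractional-order Nussbaum function technique}

Throughout the paper,
\begin{equation}\label{nuss}
\Nu(\delta)=e^{\delta^2}\sin\frac{\pi\delta}{2}.
\end{equation}
In the case of one gain, \cite[Theorem 1]{LZA} asserts that smooth functions
$V\ge0$ and $\delta$ are bounded on $[0,t_f)$ if
\begin{equation}\label{old}
\D^\alpha V\le-\lambda V+\big(g\Nu(\delta)+1\big)\dot\delta+\zeta
\end{equation}
with $\lambda,\zeta>0$. Boundedness of a closed loop requires this for
$t_f=\infty$, where it fails.

\head{Proposition 1} Let $0<\alpha\le1$ and $g=\lambda=\zeta=1$. There are
smooth unbounded functions $V\ge0$ and $\delta$ on $[0,\infty)$, with
$\dot\delta>0$, that satisfy \eqref{old}.

\head{Proof} Let $b=(\sqrt{\Nu^2+1}-\Nu)/2$. Then $b>\max\{0,-\Nu\}$, and
$b\le1/2$ where $\Nu\ge0$. Define $\delta$ by $\dot\delta=1/(1+b(\delta))$ and
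$\delta(0)=0$. Then $0<\dot\delta\le1$, $\delta\to\infty$, and
$q=(\Nu(\delta)+1)\dot\delta+1$ is positive.

Let $\chi$ be smooth with $0\le\chi\le1$, $\chi=0$ on $[0,1/2]$ and $\chi=1$ on
$[1,\infty)$. The Mittag--Leffler kernel
$e_\alpha(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha)$ is positive for
$\alpha\le1$. Hence $V=e_\alpha*(\chi q)$ is smooth and nonnegative. It
satisfies $\D^\alpha V=-V+\chi q\le-V+q$, which is \eqref{old}.

For $m\ge1$, let $\delta(t_m)=4m+1/2$. On $[t_m,t_m+1]$ we have
$\delta\in[4m+1/2,4m+3/2]$, so $\dot\delta\ge2/3$ and
$\chi q\ge e^{16m^2}/3$. Therefore
$V(t_m+1)\ge\frac13e^{16m^2}\int_0^1e_\alpha\to\infty$. \done

\head{Remark 2} Proposition 1 is a fractional counterpart of the finite-horizon
limitation discussed in \cite{Chen,Ding}. It exposes a gap in the stability
proof of \cite{LZA}. It does not show that the controller of that paper is
unstable.

We keep the function \eqref{nuss}, but make its argument an algebraic function
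of the error.

\head{Theorem 1} Let $0<\alpha<2$, $0<t_f\le\infty$, and $\D^\alpha x=F$ on
$[0,t_f)$. Let $r\in\Ho$ and let $\psi$ be a funnel weight. Suppose that
$\xi=\psi\cdot(x-r)$ satisfies $|\xi(t)|<1$ on $[0,t_f)$, and put
$\delta=\tan(\pi\xi/2)$. Suppose also that
\begin{equation}\label{new}
\sigma\sgn\big(\Nu(\delta)\big)F\ge c_0|\Nu(\delta)|^p-C_0,\qquad
|F|\le C_0\big(1+|\Nu(\delta)|^p\big)
\end{equation}
for some $\sigma\in\{-1,1\}$ and $p,c_0,C_0>0$. Then
$\sup_{[0,t_f)}|\xi|<1$, and both $x$ and $\Nu(\delta)$ belong to $\Ho$.

\head{Proof} The proof is given in Appendix B. \done

\head{Remark 3} Theorem 1 takes a signal $r\in\Ho$ and returns a signal
$\Nu(\delta)\in\Ho$. It can therefore be applied to one equation after another,
with no relation between their orders. Since different Nussbaum functions never
meet in one inequality, no relation between the signs is needed either.

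\section{Decentralized memoryless controller design}

Choose any funnel weights $\psi_{i,j}$ for $j\ge2$ and any gains
$\kappa_{i,j}>0$. Subsystem $i$ computes its input as follows.

\head{Step 1} Put $\tau_{i,0}=y_{ri}$ and
\begin{equation}\label{c1}
z_{i,1}=x_{i,1}-\tau_{i,0},\qquad \xi_{i,1}=\psi_{i,1}z_{i,1},\qquad
\tau_{i,1}=\kappa_{i,1}\Nu\Big(\tan\frac{\pi\xi_{i,1}}2\Big).
\end{equation}

\head{Step $j$ $(2\le j\le n_i)$} The previous virtual control serves as the
reference for $x_{i,j}$:
\begin{equation}\label{c2}
z_{i,j}=x_{i,j}-\tau_{i,j-1},\qquad \xi_{i,j}=\psi_{i,j}z_{i,j},\qquad
\tau_{i,j}=\kappa_{i,j}\Nu\Big(\tan\frac{\pi\xi_{i,j}}2\Big).
\end{equation}

\head{Final step} The input is
\begin{equation}\label{c3}
u_i=\tau_{i,n_i}.
\end{equation}

Let $\Omega$ be the set of points $(t,x)$, $t\ge0$, at which this recursion
gives $|\xi_{i,j}|<1$ for all $i,j$. The set $\Omega$ is relatively open, and
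the feedback is continuous on it. Since $\psi_{i,j}(0)=0$, it contains $(0,x)$
for every $x$. Closed-loop solutions are solutions with graph in $\Omega$.

\section{Stability analysis}

\head{Theorem 2} Let the system \eqref{plant} satisfy Assumptions 1--3, and
apply the controller \eqref{c1}--\eqref{c3} with any funnel weights and any
positive gains. For all initial data the closed loop has a solution. Every
maximal solution has the following properties.
\begin{enumerate}
\item It is defined on $[0,\infty)$.
\item All $x_{i,j}$, $\tau_{i,j}$ and $u_i$ are bounded and uniformly H\"older
continuous.
\item There is $\varepsilon>0$ such that
$\psi_{i,j}(t)|z_{i,j}(t)|\le1-\varepsilon$ for all $i,j$ and $t\ge0$. In
particular,
\[
|y_i(t)-y_{ri}(t)|<\frac1{\psi_{i,1}(t)}\qquad\text{for all }t>0.
\]
\end{enumerate}

\head{Proof} By \eqref{growth}, the closed-loop right-hand side is bounded on
compact subsets of $\Omega$, so Lemma 4 applies. Take a maximal solution on
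$[0,t_f)$ and fix $t_*\in(0,t_f)$. Each $z_{i,j}$ is continuous on $[0,t_*]$ and
satisfies $|z_{i,j}|<1/\psi_{i,j}$ on $[t_*,t_f)$. Hence there is $Z>0$ with
$|z_{i,j}|\le Z$ on $[0,t_f)$ for all $i,j$. With $z_{i,n_i+1}=0$, we have
\begin{equation}\label{split}
x_{i,j+1}=\tau_{i,j}+z_{i,j+1},\qquad j=0,\dots,n_i.
\end{equation}

We prove by induction on the rank $\ell_{i,j}$ that
\begin{equation}\label{claim}
\sup_{[0,t_f)}|\xi_{i,j}|<1,\qquad x_{i,j}\in\Ho,\qquad\tau_{i,j}\in\Ho.
\end{equation}
Fix $(i,j)$ and assume \eqref{claim} for all pairs of smaller rank. This is
vacuous for the smallest rank. If $\ell_{q,l}\le\ell_{i,j}$, then
$\tau_{q,l-1}$ is either a reference or a virtual control of rank smaller than
$\ell_{i,j}$. Thus $\tau_{q,l-1}\in\Ho$, and $x_{q,l}$ is bounded by
\eqref{split}. It follows that $\tau_{i,j-1}\in\Ho$ and that
$|X_{i,j}|\le R$ on $[0,t_f)$ for some $R$. So \eqref{growth} holds along the
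solution with fixed constants.

When $|\tau_{i,j}|>2Z$, \eqref{split} shows that $x_{i,j+1}$ has the sign of
$\tau_{i,j}$ and that $|\tau_{i,j}|/2\le|x_{i,j+1}|\le2|\tau_{i,j}|$. When
$|\tau_{i,j}|\le2Z$, we have $|F_{i,j}|\le C_R(1+(3Z)^{p_{i,j}})$. Together
these facts give \eqref{new} for $F=F_{i,j}$,
$\Nu(\delta)=\tau_{i,j}/\kappa_{i,j}$, $\sigma=\sigma_{i,j}$, $p=p_{i,j}$ and
suitable $c_0,C_0$. Theorem 1 with $r=\tau_{i,j-1}$ now yields \eqref{claim}.

There are finitely many pairs $(i,j)$. Hence $|x|\le R'$ and
$|\xi_{i,j}|\le1-\varepsilon$ on $[0,t_f)$ for some $R',\varepsilon>0$. If
$t_f$ were finite, the graph would lie in
\[
\{(t,x)\in\Omega:\ t\le t_f,\ |x|\le R',\
|\xi_{i,j}(t,x)|\le1-\varepsilon\text{ for all }i,j\}.
\]
This set is closed, as one sees by passing to the limit in
\eqref{c1}--\eqref{c2} successively in $j$. It is therefore a compact subset of
$\Omega$, contrary to Lemma 4. So $t_f=\infty$, and \eqref{claim} gives the
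other two properties. \done

The next result shows that Assumption 1 cannot be relaxed to
$\alpha_{i,j}\in(0,2]$, even for a single equation with a known coefficient and
a different feedback law. Its proof is Liouville's classical volume argument.

\head{Proposition 2} Let $\Omega_0\subset[0,\infty)\times\R$ be relatively open,
let $K:\Omega_0\to\R$ and $\partial K/\partial x$ be continuous, and let
$\bar d>0$. For almost every $(x^0,x^1)$ with $(0,x^0)\in\Omega_0$, there is a
measurable disturbance with $|d|\le\bar d$ for which
\begin{equation}\label{double}
\D^2x=u+d(t),\qquad u=K(t,x),\qquad x(0)=x^0,\quad\dot x(0)=x^1
\end{equation}
has no solution on $[0,\infty)$ with both $x$ and $u$ bounded.

\head{Proof} Consider the auxiliary system $\dot x=v$,
$\dot v=K(t,x)+\bar d\tanh v$, whose divergence is $\bar d/\cosh^2v$. Let $S_m$
be the Borel set of initial points whose solutions are global and stay in
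$[-m,m]^2$. By Liouville's formula, the image of $S_m$ at time $t$ has area at
least $|S_m|\exp(\bar d\,t/\cosh^2m)$. This area is at most $4m^2$ for all $t$,
so $|S_m|=0$.

Take an initial point outside $\bigcup_{m\in\mathbb N}S_m$. Set
$d(t)=\bar d\tanh v(t)$ while the auxiliary solution exists, and $d(t)=0$
afterward. Suppose that \eqref{double} has a global solution with $x$ and $u$
bounded. By uniqueness it agrees with the auxiliary solution, which is then
global as well. Since $x$ and $\ddot x$ are bounded, so is $\dot x$. The initial
point thus belongs to some $S_m$, a contradiction. \done

\head{Remark 4} Proposition 2 concerns feedback of $x$ alone. An equation of
order $\alpha\ge2$ splits into $k=\lfloor\alpha\rfloor-1$ integrators followed
by one equation of order $\alpha-k\in[1,2)$. If $k$ is known and the first $k$
derivatives of that state are measured, Theorem 2 applies to the enlarged
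system.

\head{Remark 5} The error bound in Theorem 2 is the same for all plants and
initial data. The input bound and the margin $\varepsilon$ depend on the
solution, and the input may be very large because of the factor $e^{\delta^2}$.
The theorem does not cover input saturation or sampling. Unlike the parametric
design of \cite{Sheng}, it does not assert that the errors tend to zero.

\section{Examples}

The following examples verify the assumptions analytically. No numerical
simulation is reported.

\subsection{Academic example}

Let $\operatorname{dz}(u)=\sgn(u)\max\{|u|-1,0\}$ and consider
\begin{align*}
\D^{\alpha_{1,1}}x_{1,1}&=g_1(t)x_{1,2}^3+e^{x_{2,1}},\\
\D^{\alpha_{1,2}}x_{1,2}&=g_2(t)\operatorname{dz}(u_1)+x_{1,1}x_{2,2}^2+d_1(t),\\
\D^{\alpha_{2,1}}x_{2,1}&=g_3(t)(1+x_{1,1}^2)x_{2,2}+\sin x_{1,2},\\
\D^{\alpha_{2,2}}x_{2,2}&=g_4(t)u_2+x_{1,2}x_{2,2}+d_2(t).
\end{align*}
Let the $g_l$ and $d_l$ be measurable and bounded, with each $g_l$ of constant
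sign and bounded away from zero. Assumption 2 holds with $\ell_{i,j}=j$,
$p_{1,1}=3$ and all other exponents equal to one. With the weight
\eqref{weight} and references in $\Ho$, one controller gives errors below
$\epsilon$ after time $T_s$ for all sixteen sign patterns and all orders in
$(0,2)^4$.

\subsection{Motor example}

The permanent magnet synchronous motor considered in \cite{LZA}, here with three
independent orders, is
\begin{align*}
\D^{\alpha_{1,1}}x_{1,1}&=a_1(x_{1,2}-x_{1,1}),\\
\D^{\alpha_{1,2}}x_{1,2}&=-x_{1,2}-x_{1,1}x_{2,1}+a_2x_{1,1}+g_1u_1,\\
\D^{\alpha_{2,1}}x_{2,1}&=-x_{2,1}+x_{1,1}x_{1,2}+g_2u_2,
\end{align*}
where $a_1g_1g_2\ne0$. The coupling $x_{1,1}x_{1,2}$ is not bounded by any
function of the outputs $x_{1,1}$ and $x_{2,1}$. Assumption 2 nevertheless holds
with $\ell_{1,1}=1$ and $\ell_{1,2}=\ell_{2,1}=2$. Theorem 2 therefore applies
for all such parameters and all orders in $(0,2)$.

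\section{Conclusion}

Under a triangular power-growth condition, a memoryless decentralized feedback
achieves global funnel tracking of bounded H\"older references with bounded
signals. It needs no knowledge of the nonlinearities, the control directions or
the orders in $(0,2)$. At order $2$, memoryless feedback that is continuously
differentiable in the state cannot do so. Noninteger orders above $2$ without
derivative measurements, and explicit input bounds, are not settled here.

\appendices

\section{Proofs of Lemmas 1--4}

\head{Proof of Lemma 1} For $b>0$, the substitution
$\omega=s(\theta+b)/(b(\theta+s))$ gives
\[
\int_0^b\frac{s^{-\beta}(b-s)^{\beta-1}}{\theta+s}\,ds
=\theta^{-\beta}(\theta+b)^{\beta-1}
\int_0^1\omega^{-\beta}(1-\omega)^{\beta-1}d\omega.
\]
The last integral equals $\pi/\sin\pi\beta$. This proves the first identity
below, and the second follows from it by integration in $b$:
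\begin{align*}
\int_0^bP(\theta,s)k_\beta(b-s)\,ds&=k_\beta(\theta+b),\\
\int_0^bP(\theta,s)k_{\beta+1}(b-s)\,ds&=k_{\beta+1}(\theta+b)-k_{\beta+1}(\theta).
\end{align*}
Use the first identity if $\alpha<1$ and the second if $\alpha>1$. Put
$b=a-\varsigma$, multiply by $\tilde F(\varsigma)$, and integrate over $(0,a)$.
Fubini's theorem applies because $\tilde F$ is integrable there and the
right-hand sides are bounded in $b\in(0,a)$. We obtain
\[
\int_0^ak_\alpha(a+\theta-\varsigma)\tilde F(\varsigma)\,d\varsigma
=A\theta^\beta+\int_0^\infty P(\theta,s)\big(x(a-s)-x^0\big)\,ds,
\]
where $A=0$ for $\alpha<1$ and $A=\Gamma(\alpha)^{-1}\int_0^a\tilde F$ for
$\alpha>1$. Since $P(\theta,\cdot)$ has integral one, \eqref{restart} follows.
\done

\head{Proof of Lemma 2} Divide \eqref{restart} by $\theta^\beta$ and subtract
its values at $\theta_1$ and $\theta_0$. With
$Q(s)=(1-s/\theta_1)^\beta-(1-s/\theta_0)^\beta$, this gives
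\begin{align*}
\frac{x(t_1)}{\theta_1^\beta}-\frac{x(t_0)}{\theta_0^\beta}
={}&-\frac{\sin\pi\beta}{\pi}(t_1-t_0)
\int_0^\infty\frac{x(a-s)\,ds}{s^\beta(\theta_0+s)(\theta_1+s)}\\
&+\frac1{\Gamma(\alpha)}\int_0^{\theta_0}Q(s)\tilde F(a+s)\,ds
+\theta_1^{-\beta}\int_{t_0}^{t_1}k_\alpha(t_1-\varsigma)\tilde F(\varsigma)\,d\varsigma.
\end{align*}
In the first term, the range $s\le h$ contributes a nonpositive amount. The
range $s>h$ contributes at most
$B(t_1-t_0)\int_h^\infty s^{-\beta-2}ds\le Bh^{-\alpha}(t_1-t_0)$. In the second
term, $0\le Q\le1$ and
\[
\int_0^{\theta_0}Q(s)\,ds\le\int_0^{\theta_1}\Big(1-\frac s{\theta_1}\Big)^\beta ds
-\frac{\theta_0}\alpha=\frac{t_1-t_0}{\alpha}.
\]
Since $\Gamma(\alpha)>1/2$, the second term is at most
$2M\min\{\theta_0,t_1-t_0\}$. Multiplication by $\theta_1^\beta$ proves
\eqref{twopoint}. \done

\head{Proof of Lemma 3} The case $\alpha=1$ is immediate. Let $\alpha<1$ and put
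$J_a(t)=\int_a^tk_\alpha(t-\varsigma)F(\varsigma)\,d\varsigma$. Since $k_\alpha$
is decreasing,
\[
|J_a(t_1)-J_a(t_0)|\le\frac{2M(t_1-t_0)^\alpha}{\Gamma(\alpha+1)}
\le3M(t_1-t_0)^\alpha,\qquad a\le t_0\le t_1.
\]
As $x=x^0+J_0$, the choice $a=0$ proves \eqref{holder}, and hence $x\in\Ho$ when
$x$ and $F$ are bounded.

Let $\alpha>1$ and $|x|\le B$. On $[0,3]\cap[0,t_f)$, the derivative
$\dot x=x^1+k_{\alpha-1}*F$ is bounded. For $t_1>3$ and $0<t_1-t_0\le1$, apply
Lemma 2 to the nonnegative functions $B\pm x$ with $a=t_1-2$ and $h=1$. The
function $\tilde F$ is bounded on $[1,t_f)$, and
$(\theta_1/\theta_0)^\beta\le1+(t_1-t_0)$. Hence
$\pm(x(t_1)-x(t_0))\le C(t_1-t_0)$, with $C$ independent of $t_0$ and $t_1$.
\done

\head{Proof of Lemma 4} Suppose that a solution with graph in $\Omega$ is given
on a closed interval $[0,a]$, where $a=0$ is allowed. For $t\ge a$ the system
reads
\[
x_l(t)=b_l(t)+\int_a^tk_{\alpha_l}(t-\varsigma)
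\Phi_l(\varsigma,x(\varsigma))\,d\varsigma,
\]
where $b$ is continuous and $b(a)=x(a)$. Choose $\varepsilon>0$ and a closed
ball $\mathcal B$ about $x(a)$ with
$[a,a+\varepsilon]\times\mathcal B\subset\Omega$. The function $\Phi$ is bounded
on this set. After $\varepsilon$ is decreased, the right-hand side maps
$C([a,a+\varepsilon],\mathcal B)$ into an equicontinuous subset of itself. This
map is continuous by dominated convergence, so Schauder's theorem extends the
solution beyond $a$. Zorn's lemma gives maximal solutions.

If $t_f<\infty$ and the graph lies in a compact subset of $\Omega$, then $\Phi$
is bounded along the solution. By \eqref{volterra}, the solution extends
continuously to $t_f$ with $(t_f,x(t_f))\in\Omega$. It then extends beyond
$t_f$, so it is not maximal. \done

\section{Proof of Theorem 1}

Fix $t_*>0$ with $2t_*<t_f$. The function $x$ is bounded, because it is
continuous on $[0,t_*]$ and $|x-r|<1/\psi$ on $[t_*,t_f)$.

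It suffices to prove that $\delta$ is bounded. In that case $\sup|\xi|<1$, and
$F$ is bounded by \eqref{new}. Lemma 3 then gives $x\in\Ho$, so $\xi\in\Ho$.
Finally, $\Nu(\tan(\pi\xi/2))\in\Ho$, since it is a Lipschitz function of $\xi$
on compact subsets of $(-1,1)$.

Assume that $\delta$ is unbounded. We reach a contradiction in two parts.

\textbf{Part 1. Localization near a first passage.}
Let $m\to\infty$ through the odd integers with $\sigma\sin(\pi m/2)=-1$. Let
$t_1=t_1(m)$ be the first time at which $|\delta|=m$. Then $t_1>2t_*$ for large
$m$. Since $\Nu$ and $\tan$ are odd, the hypotheses are invariant under
$(x,r,F)\mapsto(-x,-r,-F)$. Passing to a subsequence, we may thus assume that
$\delta(t_1)=m$.

From now on $m$ is sufficiently large. The letters $c,C,B$ denote positive
constants independent of $m$, and $c,C$ may change from line to line. Let
$\Xi(\delta)=\frac2\pi\arctan\delta$ and $L=(2/p)\ln m$, and define
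\[
G=e^{pm^2},\qquad \xi_m=\Xi(m),\qquad
w=\xi_m-\Xi\Big(m-\frac1m\Big),\qquad W=\xi_m-\Xi\Big(m-\frac Lm\Big).
\]
We have $1\le L\le m$, and $\Xi'$ is comparable to $m^{-2}$ on $[m-1,m]$. Hence
\begin{equation}\label{scales}
cm^{-3}\le w\le Cm^{-3},\qquad w\le W\le Cw\ln\frac1w,\qquad
Gw^q\to\infty\ \text{ for every fixed }q.
\end{equation}

On $[0,t_1]$ we have $|\delta|\le m$, and we claim that
\begin{equation}\label{forces}
|F|\le CG,\qquad F\le Gw\ \text{ where }\xi\ge-\xi_m+W,\qquad
F\le-cG\ \text{ where }\xi\ge\xi_m-w.
\end{equation}
The first bound follows directly from \eqref{new}. For $\delta\in(m-1,m]$ we
have $\sigma\sgn\Nu(\delta)=-1$, and therefore
\begin{equation}\label{restoring}
F\le C_0-c_0|\Nu(\delta)|^p.
\end{equation}
If $\xi\ge\xi_m-w$, then $\delta\in[m-1/m,m]$ and
$|\Nu(\delta)|\ge\frac12e^{m^2-2}$. This gives the third bound. If
$\xi\ge-\xi_m+W$, then either $\delta\in(m-1,m]$ or $|\delta|\le m-L/m$. In the
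former case $F\le C_0$ by \eqref{restoring}. In the latter case
$|\Nu(\delta)|^p\le Ge^{-2pL+p}=e^pGm^{-4}$. Thus
$F\le C(1+Gm^{-4})\le Gw$, which is the second bound.

Next we freeze the weight and the reference at $t_1$. Let $\gamma$ be a common
H\"older exponent of $\psi$ and $r$, and put
\[
h=w^{2/\gamma},\qquad I=[t_1-2h,t_1]\subset[t_*,t_f),\qquad
v(t)=\psi(t_1)\big(x(t)-r(t_1)\big)+\xi_m+w.
\]
Then $|v|\le B$ on $(-\infty,t_1]$, and $Y:=v(t_1)=2\xi_m+w$ lies in $[1,3]$. On
$I$,
\begin{equation}\label{freeze}
|v-(\xi+\xi_m+w)|\le Ch^\gamma=Cw^2.
\end{equation}
Since $v$ is an affine function of $x$, Lemmas 1 and 2 apply to $v$ with
$\tilde F$ replaced by $f=\psi(t_1)\tilde F$. Moreover, $c\le\psi(t_1)\le C$,
and $|\tilde F-F|\le C$ on $[t_*,t_f)$. Hence \eqref{scales}, \eqref{forces} and
\eqref{freeze} give the following bounds on $I$:
\begin{align}
&0\le v\le Y+Cw^2,\qquad f\le CG,\label{A}\\
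&f\le CGw\quad\text{where }v\ge3W,\label{B}\\
&f\le-cG\quad\text{where }v\ge Y-w/2.\label{C}
\end{align}

\textbf{Part 2. The passage cannot occur.}
Because $\alpha<2$, we have $1/\alpha+1/2>1$. We can therefore fix
$\mu\in(1,2)$ with
\begin{equation}\label{mu}
\frac\mu\alpha+\frac12>\mu.
\end{equation}
Define $\Delta$ by $G\Delta^\alpha=w^\mu$. By \eqref{scales},
$(\Delta/h)^\alpha=o(w^2)$. In each of the two cases below we prove that
\begin{equation}\label{contra}
Y\le Y+o(w^\mu)-cw^\mu,
\end{equation}
which is impossible for large $m$.

\emph{Case 1}: $0<\alpha\le1$.

By \eqref{holder} and the first bound in \eqref{forces}, we have
$v\ge Y-Cw^\mu\ge Y-w/2$ on $[t_1-\Delta,t_1]$. So $f\le-cG$ there by \eqref{C}.
If $\alpha=1$, integration over this interval and \eqref{A} give
\eqref{contra}.

If $\alpha<1$, use \eqref{restart} with $a=t_1-\Delta$ and $\theta=\Delta$. We
have $[a-h,a]\subset I$ and
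$\int_h^\infty P(\Delta,s)\,ds\le(\Delta/h)^\alpha$. By \eqref{A},
\[
Y\le Y+Cw^2+B(\Delta/h)^\alpha-cG\Delta^\alpha,
\]
which is \eqref{contra}.

\emph{Case 2}: $1<\alpha<2$.

Put $\beta=\alpha-1$ and introduce two more time scales,
\[
T=G^{-1/\alpha}w^{-1/2},\qquad \eta=(W/G)^{1/\alpha}.
\]
By \eqref{scales} and \eqref{mu},
\begin{equation}\label{times}
\eta=o(T),\quad T=o(h),\quad h^{-\alpha}\le Gw,\quad
GwT^\alpha=w^{1-\alpha/2}\to0,\quad
\frac\Delta T=w^{\mu/\alpha+1/2}=o(w^\mu).
\end{equation}
In particular, $[a-h,t_1]\subset I$ whenever $t_1-2T\le a<t_1$. For such $a$,
the sign condition of Lemma 2 holds for $v$ by \eqref{A}.

(i) We first show that $v$ cannot cross the funnel within time $T$, that is,
\begin{equation}\label{nocross}
v>3W\quad\text{on }[t_1-T,t_1].
\end{equation}
Otherwise, since $Y\ge1>3W$, there is a last time $t_0\in[t_1-T,t_1)$ with
$v(t_0)=3W$. By \eqref{B}, $f\le CGw$ on $[t_0,t_1]$. Apply Lemma 2 with
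$a=t_0-\eta$ and $M=CG$, so that $\theta_0=\eta$ and $\theta_1\le2T$. Using
$h^{-\alpha}\le Gw$ and $G\eta=W\eta^{-\beta}$, we obtain
\begin{align*}
1\le Y&\le3W\Big(\frac{2T}\eta\Big)^\beta
+(2T)^\beta\big[BGwT+CG\eta\big]+CGwT^\alpha\\
&\le CW\Big(\frac T\eta\Big)^\beta+CGwT^\alpha
=CW^{1/\alpha}w^{-\beta/2}+Cw^{1-\alpha/2}.
\end{align*}
Since $1/\alpha>1/2>\beta/2$ and $W\le Cw\ln(1/w)$, the right-hand side tends to
zero. This contradiction proves \eqref{nocross}.

(ii) By \eqref{nocross} and \eqref{B}, $f\le CGw$ on all of $[t_1-T,t_1]$. For
any $t_0\in[t_1-\Delta,t_1)$, apply Lemma 2 with $a=t_1-T$ and $M=CGw$. Here
$\theta_1=T$, $(\theta_1/\theta_0)^\beta\le1+2\Delta/T$ and $0\le v(t_0)\le4$.
The term containing the square bracket in \eqref{twopoint} is at most
$CGwT^\beta\Delta\le C\Delta/T$, by \eqref{times}. Therefore
\begin{equation}\label{last}
Y\le v(t_0)+C\frac\Delta T
+\int_{t_0}^{t_1}k_\alpha(t_1-\varsigma)f(\varsigma)\,d\varsigma.
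\end{equation}
The integral is at most $CGw\Delta^\alpha=Cw^{1+\mu}$, and
$\Delta/T=o(w^\mu)$. Hence $v\ge Y-w/2$ throughout $[t_1-\Delta,t_1]$, and
\eqref{C} gives $f\le-cG$ on that interval.

Now use \eqref{last} again with $t_0=t_1-\Delta$. The integral is at most
$-cw^\mu$, while $v(t_0)\le Y+Cw^2$ by \eqref{A}. This is \eqref{contra}.

Both cases are contradictory. Hence $\delta$ is bounded, and Theorem 1 follows.
\done

\end{document}
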